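# A counting proof that Pivot, Cut, and Dive terminates

Claude

*Autonomous unpublished manuscript*

**Abstract** Eckstein and Nediak proved that their Pivot, Cut, and Dive method, applied to a 0-1 mixed-integer program with a bounded relaxation, finds a feasible solution or detects infeasibility in finitely many iterations. Their proof nests a compactness argument inside an induction on the number of binary variables. We replace both by one inequality: on a suitable fixed grid, every unsuccessful iteration discards a cell, whether it cuts or dives. Under the same hypotheses, this also bounds the total number of iterations over all levels of the recursion. As in the original analysis, each call to the rounding subroutine is taken to terminate.

**Keywords** Integer programming · Convexity cut · Finite termination

This paper concerns the Pivot, Cut, and Dive method of Eckstein and Nediak (2007), which seeks a feasible point of the problem

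$$\min\ \mathbf c^\top\mathbf x \tag{1}$$

$$\text{s.t. }\ \mathbf A\mathbf x=\mathbf b, \tag{2}$$

$$\mathbf l\le \mathbf x\le \mathbf u, \tag{3}$$

$$x_i\in\{0,1\},\quad \forall i\in I. \tag{4}$$

Here $\mathbf x\in\mathbb R^n$, and the bounds (3) confine $x_i$ to $[0,1]$ for each $i\in I$. We write $P$ for the polyhedron defined by (2–3) and $Y$ for the set defined by (3–4). We assume $I\neq\emptyset$, since otherwise solving the linear programming (LP) relaxation settles the problem.

The method pivots toward integrality and, when it stalls, does one of two things. It may add a *convexity cut*, of the kind developed by Tuy (1964), Balas (1971) and Glover (1973). Alternatively, it may *dive*, fixing a block of variables and calling itself on the resulting face. A failed dive is followed by a *vertex cut* excluding that face, an inequality of the type studied by Balas and Jeroslow (1972).

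The main theoretical result of Eckstein and Nediak (2007), their Proposition 1.13, is that the method is finite and correct when $P$ is bounded. Their proof, the only earlier one we know, treats dives and cuts separately. An induction on $|I|$ shows that each dive returns, so an infinite run would have to add infinitely many cuts in a single call. The points removed by these cuts would be uniformly separated, and a convergent subsequence then gives a contradiction. This last step is standard in concave minimization; see Horst et al. (1995).

Our proof treats dives and cuts together by counting the cells of a grid. The essential choice is to regard the relatively open grid faces *of every dimension* as separate cells. A cut then discards the cell of the current point because the cell is small. A dive discards it too, because it fixes a coordinate that is fractional throughout the cell. No induction on $|I|$, infinite sequence or limit is needed.

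Counting cells is itself a familiar device. It is the usual quantitative substitute for compactness, and Basu et al. (2023) use the cells of a hyperplane arrangement to bound the size of a branch-and-bound tree. The two properties of the method that feed our count, stated in (7) below, are due to Eckstein and Nediak, and we prove them again. Our contribution is the single count covering both operations, together with the resulting iteration bound.

Section 1 describes the method and gives the proof, which occupies Sect. 1.3. Section 2 discusses the rounding subroutine and some variants.

## 1 Mathematical structure of the proof

Sections 1.1 and 1.2 restate the method and verify its elementary properties.

### 1.1 Rounding and convexity cuts

At any moment, the method works on a nonempty polyhedron $R\subseteq P$, obtained from $P$ by adding cuts and fixing variables. Its *rounding* subroutine performs simplex pivots guided by a merit function $\psi(\mathbf x)=\sum_{i\in I}\phi_i(x_i)$. Each $\phi_i$ is concave, continuously differentiable, zero at $0$ and $1$, and positive between them. We use only the fact that rounding ends at some vertex $\bar{\mathbf x}$ of $R$. Like Eckstein and Nediak, we take LP solves and rounding calls to terminate; see Sect. 2.1.

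Suppose $\bar{\mathbf x}\notin Y$. The final simplex basis expresses every $\mathbf x\in R$ as

$$\mathbf x=\bar{\mathbf x}+\sum_j t_j\boldsymbol\xi^{(j)},\qquad t_j\ge 0,$$

where the $\boldsymbol\xi^{(j)}$ are the edge directions. Each $t_j$ is the displacement of a nonbasic variable from its bound, and hence an affine function of $\mathbf x$. Since $\phi_i'(0)>0>\phi_i'(1)$, the concave function

$$g(\mathbf x)=\sum_{i\in I}\min\{\phi_i'(0)\,x_i,\ \phi_i'(1)\,(x_i-1)\}$$

vanishes on $Y$ and is positive at $\bar{\mathbf x}$. Let $\hat t_j$ be the first positive zero of $t\mapsto g(\bar{\mathbf x}+t\boldsymbol\xi^{(j)})$, or $\infty$ if there is none. With $1/\infty=0$, the convexity cut is

$$\sum_j t_j/\hat t_j\ge 1. \tag{5}$$

This cut removes no point of $R\cap Y$, for the following classical reason. If $\mathbf x\in R$ violates (5), choose finite $s_j\in(0,\hat t_j]$ with $\lambda=\sum_j t_j/s_j<1$. Then $\mathbf x$ is a convex combination of $\bar{\mathbf x}$, with weight $1-\lambda$, and the points $\bar{\mathbf x}+s_j\boldsymbol\xi^{(j)}$, at which $g\ge0$. Thus $g(\mathbf x)\ge(1-\lambda)g(\bar{\mathbf x})>0$, and $\mathbf x\notin Y$.

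The *depth* of a cut is the Euclidean distance from $\bar{\mathbf x}$ to the set of points of $\mathbb R^n$ satisfying it. Let $d_{\mathrm{conv}}$ denote the depth of (5).

### 1.2 Vertex cuts and diving

For disjoint sets $Q_0,Q_1\subseteq I$, not both empty, put

$$h(\mathbf x)=\sum_{i\in Q_0}x_i+\sum_{i\in Q_1}(1-x_i),\qquad d_{\mathrm{vert}}=\frac{1-h(\bar{\mathbf x})}{\sqrt{|Q_0|+|Q_1|}}. \tag{6}$$

On $P$, the equation $h=0$ says exactly that the variables in $Q_0$ equal $0$ and those in $Q_1$ equal $1$. The vertex cut is $h\ge1$, and when $\bar{\mathbf x}$ violates it, its depth is $d_{\mathrm{vert}}$.

The method chooses $Q_0$ and $Q_1$ using a fixed threshold $d^*$ with $0<d^*\le 1/(2\sqrt{|I|})$. Starting from empty sets, it scans the binary variables by increasing $\min\{\bar x_i,1-\bar x_i\}$. It places $i$ in $Q_0$ if $\bar x_i<1/2$ and in $Q_1$ otherwise, stopping before any insertion that would make $d_{\mathrm{vert}}<d^*$. Variables fixed by earlier dives may be scanned or skipped without affecting what follows.

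Up to and including the first index with $\bar x_i$ fractional, each insertion leaves $h(\bar{\mathbf x})\le1/2$, and therefore $d_{\mathrm{vert}}\ge 1/(2\sqrt{|I|})\ge d^*$. That index is thus accepted, and the final sets satisfy

$$h(\bar{\mathbf x})>0,\qquad d_{\mathrm{vert}}\ge d^*. \tag{7}$$

We state the method with its recursion stack made explicit. Begin by pushing $P$ onto an empty stack, with the convention that pushing an empty polyhedron does nothing.

1. If the stack is empty, stop and report infeasibility. Otherwise, pop its top member $R$.
2. Find a vertex of $R$ and round from it, obtaining $\bar{\mathbf x}$. If $\bar{\mathbf x}\in Y$, stop and return it.
3. Construct (5) and (6). If $d_{\mathrm{conv}}\ge d_{\mathrm{vert}}$, then *cut*, setting
$$R_0=\emptyset,\qquad R_1=\{\mathbf x\in R:\mathbf x\text{ satisfies (5)}\}.$$
Otherwise *dive*, setting
$$R_0=\{\mathbf x\in R:h(\mathbf x)=0\},\qquad R_1=\{\mathbf x\in R:h(\mathbf x)\ge1\}.$$
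4. Push $R_1$, push $R_0$, and return to step 1.

This is the procedure in Sect. 1.5 of Eckstein and Nediak (2007). In a dive, $R_0$ is the argument of their recursive call, and $R_1$ is the problem with which the caller resumes if that call fails. An *iteration* is the processing of one popped polyhedron, so iterations at all levels of the recursion are counted.

### 1.3 Termination via cell counting

Let $M=\lceil\sqrt n/d^*\rceil$. Partition the real line into the single points $k/M$, $k\in\mathbb Z$, and the open intervals between consecutive such points. A *cell* is a product of $n$ of these pieces. The cells partition $\mathbb R^n$, and any two points of the same cell

- (a) are at distance less than $\sqrt n/M\le d^*$;
- (b) have the same coordinates equal to $0$, and the same coordinates equal to $1$.

Let $N(S)$ be the number of cells meeting a set $S$. It is finite when $S$ is bounded.

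**Proposition 1.1** *If $P$ is bounded, the procedure of Sect. 1.2 stops after at most $N(P)$ iterations. It either returns a point of $P\cap Y$ or correctly reports that there is none.*

*Proof* Consider an iteration that reaches step 3. By (7) and the test in that step, the cut defining $R_1$ has depth at least $d^*$. Hence, by (a), the cell of $\bar{\mathbf x}$ misses $R_1$.

If a cell meets $R_0$, the iteration is a dive, and by (b), $h$ vanishes on the whole cell. Such a cell contains neither $\bar{\mathbf x}$, where $h>0$, nor a point of $R_1$, where $h\ge1$. The cell of $\bar{\mathbf x}$, the cells meeting $R_0$, and the cells meeting $R_1$ are therefore all distinct. Since they all meet $R$,

$$N(R)\ \ge\ 1+N(R_0)+N(R_1). \tag{8}$$

The sum of $N$ over the stack starts at $N(P)$ and is positive whenever an iteration begins. By (8), it drops by at least one in every iteration that does not return a solution. So there are at most $N(P)$ iterations.

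A returned point lies in $R\cap Y\subseteq P\cap Y$. Moreover, step 3 always gives $R\cap Y\subseteq R_0\cup R_1$, because (5) is valid and $h$ takes nonnegative integer values on $Y$. Thus no feasible point is discarded, and step 1 can find the stack empty only if $P\cap Y=\emptyset$. □

**Remark 1.2** An interval of length $D$ contains at most $MD+1$ grid points and meets at most $MD+2$ of the open intervals. If $P$ lies in an axis-parallel cube of side $D$, the number of iterations is therefore at most

$$(2MD+3)^n.$$

When all $n$ variables are binary and $d^*=1/(2\sqrt n)$, we have $M=2n$. The interval $[0,1]$ then consists of $4n+1$ pieces, giving the bound $(4n+1)^n$. We do not claim that these bounds are sharp.

## 2 Implementation issues

### 2.1 Finiteness of rounding

The convention that rounding terminates requires only the usual protection against endless degenerate pivoting. The rounding rules of Eckstein and Nediak descend on a concave function $f$, either $\psi$ or $\psi+w\,\mathbf c^\top\mathbf x$ for a fixed weight $w$. Their probing pivots are accepted only if they lower $f$. Any other pivot, or Frank-Wolfe block of pivots, that moves from $\mathbf x$ to $\mathbf x'\ne\mathbf x$ has $\nabla f(\mathbf x)^\top(\mathbf x'-\mathbf x)<0$, and so lowers $f$ by concavity. Since $R$ has finitely many vertices, a rounding call makes finitely many such moves.

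### 2.2 Choosing between cutting and diving

Eckstein and Nediak also allow the test $\gamma d_{\mathrm{conv}}\ge d_{\mathrm{vert}}$ in step 3, for a constant $\gamma>0$. Every cut then has depth at least $d^*/\max\{1,\gamma\}$. Proposition 1.1 holds, with the same proof, when this number replaces $d^*$ in the definition of $M$. The proof also permits a dive regardless of the outcome of the test, and it does not depend on the order in which the stored polyhedra are processed.

### 2.3 Continuing to an optimal solution

Eckstein and Nediak remark that, for bounded $P$, the method becomes exact if it continues past feasible solutions. One way to make this precise is as follows. When step 2 finds $\bar{\mathbf x}\in Y$, let $Q_0$ and $Q_1$ consist of all $i\in I$ with $\bar x_i=0$ and $\bar x_i=1$, respectively, and form $R_0$ and $R_1$ as in a dive. Now $R_0$ is a nonempty polytope contained in $Y$. Minimize $\mathbf c^\top\mathbf x$ over it, record the minimizer, and push only $R_1$.

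The cut defining $R_1$ has depth $1/\sqrt{|I|}\ge d^*$, so (a) gives $N(R)\ge1+N(R_1)$. The stack therefore empties within $N(P)$ iterations. A point of $P\cap Y$ can be discarded only as a member of a set $R_0$ over which the objective has been minimized. Hence, if (1–4) is feasible, the best recorded point is optimal.
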